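# Local Consistency Has Polylogarithmic Propagation Depth on Near-Unanimity Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On constraint networks with $n$ variables and domain size $d$, the $k$-consistency test can need $\Omega(n^{k-1}d^{k-1})$ nested propagation steps. Berkholz, who proved this, asked for restricted classes on which the depth is small enough for parallel computation. We study the networks whose constraints are closed under near-unanimity operations of a fixed arity $k\ge 3$. This is the classical condition under which strong $k$-consistency implies global consistency.

For every such network with constraints of arity at most $k$, we prove that $k$-consistency has propagation depth $O(\log n\cdot\log d)$. The hidden constant depends only on $k$. A family of binary networks shows that the bound is optimal up to a factor $O((\log\log d)^2)$; in particular, it cannot be improved to $O(\log(n+d))$. For fixed $k$ and explicitly listed constraints of any arity, it follows that these networks can be solved in NC, even if the domain is part of the input and the operations are unknown. Recognizing the structures that have a $k$-ary near-unanimity polymorphism is in NC as well.

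## 1 Introduction

In a constraint satisfaction problem, $n$ variables have to receive values from a domain of size $d$ subject to a list of constraints. The $k$-consistency test looks for small assignments that occur in no solution. It discards an assignment to at most $k-1$ variables once some further variable has no compatible value left. One deletion may enable another, and a parallel implementation needs as many rounds as there are deletions nested in this way. This number is the *propagation depth*.

Berkholz [4] showed that the depth is $\Theta(n^{k-1}d^{k-1})$ in the worst case. He closed by proposing the study of restricted classes, and noted that depth $O(\log(n+d))$ would put the test into NC. In this question both $n$ and $d$ grow.

One class is tied particularly closely to $k$-consistency. An operation $f\colon D^k\to D$ with $k\ge3$ is a *near-unanimity operation* if it returns $a$ whenever at least $k-1$ of its arguments equal $a$. For $k=3$ it is called a *majority operation*. Strong $k$-consistency guarantees global consistency for all networks over a constraint language exactly when the language is closed under a $k$-ary near-unanimity operation [7, 9]. The connected row-convex constraints and the implicational (0/1/all) constraints are examples over arbitrarily large domains [9].

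We show that, for every fixed $k$, the $k$-consistency test finishes on such networks after $O(\log n\cdot\log d)$ parallel rounds (Theorem 1). So on every language for which the test guarantees global consistency, it is also efficiently parallelizable, with one bound for all these languages. We also show that the product of the two logarithms is necessary, up to doubly logarithmic factors (Theorem 2).

## 2 Preliminaries

A *network* $\mathcal N=(X,D,C)$ has a set $X$ of $n$ variables, a domain $D$ of size $d\ge2$, and constraints $(S,R)$ with $S\subseteq X$ and $R\subseteq D^S$. The *arity* of the constraint is $|S|$. An *assignment on* $V\subseteq X$ is a map $V\to D$, viewed as a set of pairs. Logarithms are binary unless written $\ln$.

We call $\mathcal N$ a **$k$-NU network** if there are $k$-ary near-unanimity operations $f_x$ on $D$, one for each $x\in X$, under which all constraint relations are closed. Here, for assignments $g_1,\dots,g_k$ on a common set, we write
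$$f(g_1,\dots,g_k)\colon\ x\mapsto f_x(g_1(x),\dots,g_k(x)).$$
In particular, if a structure $\mathsf B$ has a $k$-ary near-unanimity polymorphism, then the homomorphism problem from any $\mathsf A$ to $\mathsf B$ is a $k$-NU network.

### 2.1 CSP-derivations

We use the inference system of [4]. Its lines are partial assignments. An *axiom* is an assignment that is defined on the whole scope of some constraint and violates it. The only rule infers $p$ from lines $p_a\cup\{x\mapsto a\}$, one for each $a\in D$, where $x$ is a variable and every $p_a$ is contained in $p$.

The *width* of a derivation is the largest size of an inferred line. Its *depth* is the length of a longest chain of inferences. A *refutation* is a derivation of $\emptyset$. The propagation depth $\operatorname{depth}^k(\mathcal N)$ is the least depth of a refutation of width at most $k-1$.

### 2.2 Results and Related Work

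**Theorem 1.** *For every $k\ge3$ there is a constant $c_k$ with the following property. Let $\mathcal N$ be a $k$-NU network with $n\ge2$ variables, domain size $d\ge 2$ and constraints of arity at most $k$. Then every assignment to at most $k-1$ variables that does not extend to a solution has a derivation of width at most $k-1$ and depth at most $c_k\log n\log d$. In particular, if $\mathcal N$ is unsatisfiable, then*
$$\operatorname{depth}^k(\mathcal N)\le c_k\log n\log d.$$

**Theorem 2.** *For all $r\ge3$ and $s\ge1$ there is an unsatisfiable binary $3$-NU network with $n=r^s$ variables and domain size $d$, where $(r-1)!\le d\le s\,r^{r-1}$, in which every refutation of any width has depth greater than $s(r-2)$.*

A $3$-NU network is $k$-NU for every $k\ge3$, because we can add dummy arguments. For $s\le r^r$ we have $\log d=\Theta(r\log r)$, so the lower bound is
$$\Omega\!\left(\frac{\log n\,\log d}{(\log\log d)^2}\right).$$
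Taking $s=r$ shows that, in terms of $N=n+d$, the worst-case depth lies between $\Omega((\log N/\log\log N)^2)$ and $O(\log^2N)$.

**Corollary 3.** *Fix $k\ge3$. Let domains and relations be given as explicit lists, with no bound on the arity. The following tasks are in NC.*

1. *Given a $k$-NU network, without its operations, decide satisfiability and compute all assignments to at most $k-1$ variables that extend to a solution.*
2. *Given a satisfiable $k$-NU network, without its operations, find a solution.*
3. *Given a finite relational structure, decide whether it has a $k$-ary near-unanimity polymorphism, and find one if it does.*

The closest earlier results concern a *fixed* template. Dalmau and Krokhin [6] proved that a template with a majority polymorphism has bounded pathwidth duality, so that its CSP is in NL. Barto, Kozik and Willard [3] extended this to all near-unanimity polymorphisms. Their pathwidth bounds grow with $d$. The resulting algorithms therefore explore $n^{p}$ configurations with $p$ depending on $d$, and they give no NC algorithm when the domain is part of the input.

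For growing domains, Kirousis [11] gave an NC algorithm for implicational constraints, which are closed under one specific majority operation. Sequential algorithms for majority-closed networks are studied in [12]. Without any restriction on the constraints, even arc consistency is P-complete [10]. The recognition problem in Corollary 3 was known to be in P; see Chen and Larose [5, Corollary 3.11].

Lemma 4 below is a version for bounded-round games of the decomposition argument of Baker and Pixley [2]. Lemma 7 is the standard Helly property of absorbing sets; for absorption in this setting see [3]. We include proofs of both.

### 2.3 The Game with Unlimited Pebbles

We work with the existential pebble game in which no pebble is ever lifted. A *position* is a subset of $X\times D$. A position $p$ is *consistent* if it is a partial assignment and every constraint $(S,R)$ has a tuple in $R$ that agrees with $p$ on $S\cap\operatorname{Dom}(p)$.

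In each round Spoiler names a variable $x$, Duplicator names a value $a$, and the pair $x\mapsto a$ is added to the position. The *rank* $\operatorname{rk}(p)$ is the least number of rounds in which Spoiler can force an inconsistent position starting from $p$. It is $0$ if $p$ is inconsistent, and $\infty$ if he cannot force one. Three facts follow directly from the definition.

- **(R1)** If $p\subseteq p'$, then $\operatorname{rk}(p')\le\operatorname{rk}(p)$.
- **(R2)** If $r\ge0$ and $\operatorname{rk}(p)>r+|S|$, then some assignment $h$ on $S$ has $\operatorname{rk}(p\cup h)>r$.
- **(R3)** If $p$ extends to a solution, then $\operatorname{rk}(p)=\infty$. Otherwise $\operatorname{rk}(p)\le n$.

Until the end of Section 3, all networks are $k$-NU networks with constraints of arbitrary arity.

**Lemma 4.** *Let $p$ be a partial assignment. Let $p_1,\dots,p_k\subseteq p$ be such that each element of $p$ is missing from at most one $p_j$, and let $g_1,\dots,g_k$ be assignments on a common set. If $r\ge 0$ and $\operatorname{rk}(p_j\cup g_j)>r$ for all $j$, then*
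$$\operatorname{rk}\big(p\cup f(g_1,\dots,g_k)\big)>r.$$
*In particular:*

- **(a)** *For every $V\subseteq X$, the set $\{g\in D^V:\operatorname{rk}(p\cup g)>r\}$ is closed under $f$.*
- **(b)** *Every position contains a position of size at most $k-1$ with the same rank.*

*Proof.* Put $g=f(g_1,\dots,g_k)$ and use induction on $r$.

Let $r=0$. If $p$ and $g$ are both defined at $x$, then at least $k-1$ of the values $g_j(x)$ equal $p(x)$. So $p\cup g$ is an assignment. Given a constraint $(S,R)$, choose $t_j\in R$ agreeing with $p_j\cup g_j$. Then $f(t_1,\dots,t_k)\in R$ agrees with $g$, and by near-unanimity it agrees with $p$.

Let $r>0$ and suppose that Spoiler names $x$. Choose $a_j$ with $\operatorname{rk}(p_j\cup g_j\cup\{x\mapsto a_j\})>r-1$. By the induction hypothesis for the assignments $g_j\cup\{x\mapsto a_j\}$, the answer $f_x(a_1,\dots,a_k)$ leaves a position of rank greater than $r-1$.

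Statement (a) is the case $p_j=p$. For (b), a position that is not a function contains an inconsistent subset of size $2\le k-1$. If $p$ is an assignment with $|p|\ge k$, obtain $p_1,\dots,p_k$ by deleting $k$ different elements, and put $g_j=\emptyset$. It follows that $\operatorname{rk}(p)=\min_j\operatorname{rk}(p_j)$. Repeat until the size is at most $k-1$. ∎

By (b), Spoiler never needs more than $k$ pebbles. This gives the next lemma, whose short proof is in Appendix A.1.

**Lemma 5.** *If all constraints have arity at most $k$, then every assignment $p$ of finite rank with $|p|\le k-1$ has a derivation of width at most $k-1$ and depth at most $\operatorname{rk}(p)+k$.*

Fix $d$. For real $m\ge0$, let $\theta(m)$ be the largest value of $\operatorname{rk}(\emptyset)$ in an unsatisfiable $k$-NU network with domain size $d$ and at most $m$ variables. The function $\theta$ is nondecreasing, and $\theta(m)\le m$. It bounds the cost to Duplicator of answering many variables together.

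**Lemma 6.** *Let $Y\subseteq X$ and $r\ge0$. If $\operatorname{rk}(p)>r+\theta(|Y|)+k$, then some assignment $h$ on $Y$ has $\operatorname{rk}(p\cup h)>r$.*

*Proof.* Form a network $\mathcal N'$ on $Y$. For every $Z\subseteq Y$ with $|Z|\le k-1$ it has the constraint
$$\big(Z,\ \{h\in D^Z:\operatorname{rk}(p\cup h)>r\}\big).$$
By Lemma 4(a), $\mathcal N'$ is $k$-NU. By Lemma 4(b) and (R1), each of its solutions is as required.

If $\mathcal N'$ has no solution, Spoiler wins on it within $\theta(|Y|)$ rounds. However, by (R2) in the original network, Duplicator can answer for that many rounds so that her answers $h$ satisfy $\operatorname{rk}(p\cup h)>r+k$. By (R2) again, such an $h$ is consistent in $\mathcal N'$. This is a contradiction. ∎

## 3 The Upper Bound

### 3.1 Overview of the Proof

We bound $\theta(n)$ in terms of $\theta(n/b)$ for a parameter $b\ge2$. Let $\mathcal N$ be unsatisfiable with $n\ge1$ variables, and put
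$$\kappa=(k-1)^3,\qquad M=k^{\kappa},\qquad \lambda=\theta(n/b)+k.$$
By Lemma 6, a position of rank greater than $\lambda$ extends consistently to any set of at most $n/b$ variables.

In Sections 3.2 and 3.3 we fix an integer $\rho$ with $\lambda<\rho<\operatorname{rk}(\emptyset)$. An assignment $p$ to at most $\kappa$ variables is *doomed* if $\lambda<\operatorname{rk}(p)\le\rho$.

The argument has three steps.

1. Every doomed assignment has $\Omega(n/b)$ disjoint small *conflict sets*. On each of them, all answers that keep the rank above $\lambda$ have rank at most $\rho$ on their own.
2. We write doomed assignments as values of a fixed term in $f$, with some arguments of rank above $\lambda$ and the others of rank above $\rho$. Such a representation is a *witness*. If a witness is compatible with some value of each variable in a conflict set, then near-unanimity lets us move it to that set and raise the rank of one argument. Not all arguments can have rank above $\rho$. So a witness that cannot be improved is destroyed by assigning any one of many variables.
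3. A few random variables therefore destroy all relevant witnesses, and Duplicator can answer them at little cost. But Spoiler can afterwards force a doomed assignment, and this is a witness. Hence the gap between $\lambda$ and $\operatorname{rk}(\emptyset)$ is small.

### 3.2 Conflict Sets

Let $f$ be a $k$-ary operation on a set $\Omega$. A subset $A\subseteq\Omega$ is *absorbing* if $f(a_1,\dots,a_k)\in A$ whenever at least $k-1$ of the arguments lie in $A$.

**Lemma 7.** *If every subfamily of at most $k-1$ members of a finite family of absorbing sets has a common element, then the whole family has one.*

*Proof.* Use induction on the size $m\ge k$ of the family $A_1,\dots,A_m$. For $j\le k$ choose $a_j\in\bigcap_{i\ne j}A_i$. Then $f(a_1,\dots,a_k)$ lies in every $A_i$. ∎

The next lemma glues solutions of one part of the network to strategies on the rest, without losing any rounds.

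**Lemma 8.** *Let $p$ be an assignment with $\operatorname{Dom}(p)\subseteq K\subseteq X$, and let $r\ge0$. Suppose that for every $S\subseteq X\setminus K$ with $|S|\le\kappa$ there is a consistent assignment $g\supseteq p$ on $K\cup S$ with $\operatorname{rk}(g|_S)>r$. Then $\operatorname{rk}(p)>r$.*

*Proof.* Let $v$ range over the sequences of at most $r$ variables, and let $[v]$ be the set of variables in $v$. A family of assignments indexed by these sequences is *nested* if the assignment for $v$ extends the assignment for each prefix of $v$.

Let $\Omega$ be the set of nested families $\sigma$ in which $\sigma_v$ is a consistent assignment on $[v]$. These are Duplicator's strategies for $r$ rounds. A position $q$ has rank greater than $r$ exactly if some $\sigma\in\Omega$ makes all positions $q\cup\sigma_v$ consistent.

Let $\Gamma$ be the set of nested families $\gamma$ in which $\gamma_v$ is an assignment on $[v]\cap K$ and $p\cup\gamma_v$ is consistent. By Lemma 4(a), both $\Omega$ and $\Gamma$ are closed under applying $f$ separately for each $v$.

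A *demand* is a pair $(v,Y)$ with $Y\subseteq[v]\setminus K$ and $|Y|\le k-1$. The pair $(\sigma,\gamma)$ *meets* it if $p\cup\gamma_v\cup\sigma_v|_Y$ is consistent. We find a pair that meets all demands by applying Lemma 7 twice.

*Choosing $\sigma$.* For a set $E$ of at most $k-1$ demands, let $\Omega_E$ consist of those $\sigma\in\Omega$ that meet all demands in $E$ together with a single $\gamma\in\Gamma$.

The set $\Omega_E$ is absorbing. Indeed, suppose that $\sigma^i\in\Omega_E$ for all $i\ne j$, with partners $\gamma^i$, and that $\sigma^j\in\Omega$ is arbitrary. Put $\gamma^j_v=\sigma^j_v|_{[v]\cap K}$. Use Lemma 4 for rank greater than $0$, with $p_j=\emptyset$ and $p_i=p$ for $i\ne j$.

- Applied to the assignments $\gamma^i_v$, it shows that $f(\gamma^1,\dots,\gamma^k)\in\Gamma$.
- Applied to the assignments $\gamma^i_v\cup\sigma^i_v|_Y$, it shows that this family is a partner for $f(\sigma^1,\dots,\sigma^k)$.

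Now take at most $k-1$ sets $E$, and let $S$ be the union of the sets $Y$ in their demands. Then $|S|\le\kappa$. Take $g$ from the hypothesis, and choose $\sigma\in\Omega$ such that all $g|_S\cup\sigma_v$ are consistent. Put $\gamma_v=g|_{[v]\cap K}$. For each of these demands, $p\cup\gamma_v\cup\sigma_v|_Y\subseteq g$. So the chosen sets $\Omega_E$ intersect. By Lemma 7, some $\sigma$ lies in every $\Omega_E$. We fix this $\sigma$.

*Choosing $\gamma$.* For a demand $e=(v,Y)$, let $\Gamma_e$ consist of those $\gamma\in\Gamma$ for which $(\sigma,\gamma)$ meets $e$. This set is absorbing in $\Gamma$, by Lemma 4 with $\sigma_v|_Y$ in the role of $p$ and $p\cup\gamma^i_v$ in the role of $g_i$. By the choice of $\sigma$, any $k-1$ of the sets $\Gamma_e$ intersect. So some $\gamma$ lies in all of them.

Finally, put $\tau_v=\gamma_v\cup\sigma_v|_{[v]\setminus K}$. This family is nested. Every subset of $p\cup\tau_v$ of size at most $k-1$ is consistent, since all demands are met. By Lemma 4(b), $p\cup\tau_v$ is consistent. Hence $\operatorname{rk}(p)>r$. ∎

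A *conflict set* for a doomed assignment $p$ is a set $S\subseteq X$ with $|S|\le\kappa$ such that, for all $h\in D^S$,
$$\operatorname{rk}(p\cup h)>\lambda\quad\Longrightarrow\quad\operatorname{rk}(h)\le\rho .$$
Conflict sets are nonempty because $\operatorname{rk}(\emptyset)>\rho$.

**Lemma 9.** *Every doomed assignment $p$ has a family $\mathcal S(p)$ of more than $n/(\kappa b)$ pairwise disjoint conflict sets.*

*Proof.* Let $K_0$ be the union of a maximal family of pairwise disjoint conflict sets. It suffices to show that $|K_0|>n/b$. Suppose otherwise, and put $K=K_0\cup\operatorname{Dom}(p)$.

A set $S\subseteq X\setminus K$ of size at most $\kappa$ is not a conflict set. So some $h\in D^S$ has $\operatorname{rk}(p\cup h)>\lambda$ and $\operatorname{rk}(h)>\rho$. By Lemma 6 with $Y=K_0$ and $r=0$, the assignment $p\cup h$ extends to a consistent assignment on $K\cup S$. Lemma 8 now gives $\operatorname{rk}(p)>\rho$, although $p$ is doomed. ∎

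### 3.3 Witnesses

Let $F$ be the term given by the complete $k$-ary tree of height $\kappa$, with $f$ at every inner node and $M$ distinct arguments at the leaves. It is idempotent, and Lemma 4(a) also holds for $F$.

**Definition 10.** Let $q$ be a position, let $0\le i\le M$, and let $V$ be a set of at most $\kappa$ variables. An *$i$-witness for $q$ on $V$* is a sequence $w=(g_1,\dots,g_M)$ of assignments on $V$ such that

1. $\operatorname{rk}(q\cup g_j)>\lambda+\kappa i$ for $j\le i$,
2. $\operatorname{rk}(q\cup g_j)>\rho+\kappa i$ for $j>i$, and
3. $\operatorname{rk}(F(w))\le\rho$.

If such a sequence exists, we say that $V$ *carries* an $i$-witness for $q$. A variable $y$ *destroys* $w$ if there is no $a\in D$ for which $w$ is an $i$-witness for $q\cup\{y\mapsto a\}$.

By (R1), a witness for $q$ is a witness for every subset of $q$. By (R1) and Lemma 4(a), $F(w)$ is always doomed, and there are no $0$-witnesses.

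**Lemma 11.** *Let $\operatorname{rk}(q)>\rho+\kappa M$, and let $w$ be an $i$-witness for $q$ with $i\ge1$. Then every conflict set $S$ for $F(w)$ carries an $(i-1)$-witness for $q$ or contains a variable that destroys $w$.*

*Proof.* Let $w=(g_1,\dots,g_M)$ and $S=\{y_1,\dots,y_m\}$, where $m\le\kappa$. Suppose that no $y_e$ destroys $w$. Choose values $a_e$ such that $w$ is an $i$-witness for $q\cup\{y_e\mapsto a_e\}$. These values need not be compatible with one another.

For $j\ne i$, let $e(j)\in\{1,\dots,\kappa\}$ be the first step in which the paths from the root of $F$ to the leaves $j$ and $i$ differ. We choose assignments $h_1,\dots,h_M$ on $S$ by (R2):

- If $j\ne i$ and $e(j)\le m$, apply (R2) to $q\cup g_j\cup\{y_{e(j)}\mapsto a_{e(j)}\}$. In this case $h_j(y_{e(j)})=a_{e(j)}$.
- Otherwise, apply (R2) to $q\cup g_j$.

We obtain
$$\operatorname{rk}(q\cup g_j\cup h_j)>\begin{cases}\lambda+\kappa(i-1)&\text{for }j\le i,\\ \rho+\kappa(i-1)&\text{for }j>i.\end{cases}$$
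Put $h=F(h_1,\dots,h_M)$. Then $F(w)\cup h=F(g_1\cup h_1,\dots,g_M\cup h_M)$ has rank greater than $\lambda$. Since $S$ is a conflict set, $\operatorname{rk}(h)\le\rho$.

We claim that $h$ does not depend on the argument $h_i$. Fix a coordinate $y_e$, and consider the node at depth $e-1$ on the path to leaf $i$. It has $k-1$ children off this path. The leaves below them are exactly those $j$ with $e(j)=e$, and all of these have the value $a_e$ at $y_e$. By idempotence, these $k-1$ children evaluate to $a_e$. By near-unanimity so does the node, whatever $h_i(y_e)$ is. This proves the claim.

As $\operatorname{rk}(q)>\rho+\kappa M$, (R2) gives an assignment $h'$ on $S$ with $\operatorname{rk}(q\cup h')>\rho+\kappa(i-1)$. Then $(h_1,\dots,h_{i-1},h',h_{i+1},\dots,h_M)$ is an $(i-1)$-witness for $q$ on $S$. ∎

We now remove the witnesses, one value of $i$ after another. For $0<\varepsilon\le1$, define
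$$\varepsilon_i=\varepsilon\,(4d^\kappa)^{i-M},\qquad \ell=\Big\lceil 2\kappa b\,\ln\frac{2d^{\kappa M}}{\varepsilon_0}\Big\rceil,\qquad \Delta=\theta(\ell)+k. \tag{1}$$
Note that $\ell=O(b\log(d/\varepsilon))$. Here and below, hidden constants depend only on $k$.

**Lemma 12.** *Suppose that $\operatorname{rk}(\emptyset)>\rho+\kappa M+M\Delta$. Let $0\le i\le M$, and let $\mu$ be a probability distribution on sets of at most $\kappa$ variables. Then there is a position $q$ with*
$$\operatorname{rk}(q)>\rho+\kappa M+(M-i)\Delta$$
*such that the sets carrying an $i$-witness for $q$ have $\mu$-measure at most $\varepsilon_i$.*

*Proof.* We use induction on $i$, for all $\mu$ simultaneously. For $i=0$ take $q=\emptyset$.

Let $i\ge1$, and define a distribution $\mu'$ as follows. Draw $V$ from $\mu$, and draw $p\in D^V$ uniformly. If $p$ is doomed, output a uniformly chosen member of $\mathcal S(p)$. Otherwise output $\emptyset$. Let $q$ be the position given by the induction hypothesis for $i-1$ and $\mu'$.

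Call $V$ *bad* if there is a doomed $p\in D^V$ such that more than half of the sets in $\mathcal S(p)$ carry an $(i-1)$-witness for $q$. Starting from a bad $V$, the experiment outputs such a set with probability at least $1/(2d^\kappa)$. So the bad sets have $\mu$-measure at most
$$2d^\kappa\varepsilon_{i-1}=\varepsilon_i/2.$$

Suppose that $V$ is not bad. By Lemmas 9 and 11, every $i$-witness for $q$ on $V$ is destroyed by more than $n/(2\kappa b)$ variables. There are at most $d^{\kappa M}$ such witnesses. Let $Y$ consist of $\ell$ variables drawn uniformly and independently. The probability that one of these witnesses is destroyed by no member of $Y$ is at most
$$d^{\kappa M}e^{-\ell/(2\kappa b)}\le\varepsilon_0/2\le\varepsilon_i/2.$$

By averaging, we can fix $Y$ with the following property. Outside a collection of sets $V$ of $\mu$-measure at most $\varepsilon_i$, every $i$-witness for $q$ on $V$ is destroyed by some member of $Y$.

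Lemma 6 gives an assignment $h$ on $Y$ with $\operatorname{rk}(q\cup h)>\rho+\kappa M+(M-i)\Delta$. An $i$-witness for $q\cup h$ is an $i$-witness for $q$ that no member of $Y$ destroys. So $q\cup h$ is the required position. ∎

### 3.4 Proof of Theorem 1

**Lemma 13.** *Let $\mathcal N$ be unsatisfiable with $n\ge1$ variables, let $b\ge2$, and let $c$ be a positive integer. Put $L=\min\{d^c,(n+1)^k\}$, and define $\Delta$ by (1) with $\varepsilon=1/(2L)$. If $c>\kappa M+M\Delta$, then*
$$\operatorname{rk}(\emptyset)\le\theta(n/b)+k+\kappa M+2c.$$

*Proof.* Suppose not, and put $\rho=\operatorname{rk}(\emptyset)-c$. Then
$$\rho>\lambda+\kappa M+c\qquad\text{and}\qquad\operatorname{rk}(\emptyset)>\rho+\kappa M+M\Delta .$$

Fix an optimal strategy of Spoiler from $\emptyset$, and stop it after $c$ rounds, or earlier if he has won. It ends in one of at most $d^c$ positions $p$, each of rank at most $\rho$. By Lemma 4(b), each of them contains a position $u_p$ of size at most $k-1$ and rank at most $\rho$. Let $\mathcal V$ be the collection of the variable sets of these $u_p$. Then $|\mathcal V|\le L$.

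Apply Lemma 12 with $i=M$ to the uniform distribution on $\mathcal V$. Since $\varepsilon_M<1/|\mathcal V|$, we obtain a position $q$ with $\operatorname{rk}(q)>\rho$ such that no member of $\mathcal V$ carries an $M$-witness for $q$.

Now let Spoiler follow the fixed strategy, while Duplicator answers by (R2) as if the game had started in $q$. They reach one of the positions $p$, and
$$\operatorname{rk}(q\cup u_p)\ge\operatorname{rk}(q\cup p)>\rho-c>\lambda+\kappa M .$$
Since $F(u_p,\dots,u_p)=u_p$ has rank at most $\rho$, the sequence $(u_p,\dots,u_p)$ is an $M$-witness for $q$ on a member of $\mathcal V$. This is a contradiction. ∎

*Proof of Theorem 1.* We apply Lemma 13 twice.

First take $b=2$ and use $L\le(n+1)^k$. Then $\ell=O(\log(nd))$. By the trivial bound $\theta(\ell)\le\ell$, the hypothesis of the lemma holds for some $c=O(\log(nd))$. Hence $\theta(n)\le\theta(n/2)+O(\log(nd))$, which gives
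$$\theta(n)=O\big(\log n\cdot\log(nd)\big)\qquad\text{for }n\ge2. \tag{2}$$
For $n\le d$ this is $O(\log n\log d)$.

Next take $b=d$ and use $L\le d^c$. Now $\ell=O(c\,d\log d)$, with no dependence on $n$. By (2),
$$\kappa M+M\Delta=O(\log^2(cd)).$$
For $c=\lceil A\log^2d\rceil$ with $A\ge2$, the right-hand side is $O(\log^2A\cdot\log^2d)$. So the hypothesis holds if $A$ is a sufficiently large constant. We obtain
$$\theta(n)\le\theta(n/d)+O(\log^2d).$$
For $n\ge d$, at most $2\log n/\log d$ applications of this inequality bring the argument below $1$, where $\theta$ vanishes. Thus $\theta(n)=O(\log n\log d)$ for all $n,d\ge2$.

By Lemma 6 with $Y=X$ and $r=0$, every position that does not extend to a solution has rank at most
$$\theta(n)+k=O(\log n\log d). \tag{3}$$
Lemma 5 turns this bound into the required derivations. ∎

The bound (3) holds for constraints of any arity. Corollary 3 is derived from it in Appendix A.2.

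## 4 The Construction for the Lower Bound

### 4.1 The Gadget

Fix $r\ge3$ and write $[r]=\{1,\dots,r\}$. For $i\in[r]$, let $H_i$ be the set of sequences of distinct elements of $[r]$ that end in $i$ and have length at most $r-1$. Then $(r-1)!\le|H_i|\le r^{r-1}$. Two sequences are *comparable* if one is a prefix of the other.

One cannot choose pairwise comparable sequences from all of $H_1,\dots,H_r$, because the longest would contain all $r$ letters. However, Duplicator can postpone the conflict by answering with the history of Spoiler's questions. Using plays as values is a standard device; see [1]. What we need in addition is that it admits a majority operation.

Let $\operatorname{lcp}(a,a')$ be the length of the longest common prefix of $a$ and $a'$. Define
$$m(a_1,a_2,a_3)=\begin{cases}a_2&\text{if }\operatorname{lcp}(a_2,a_3)>\operatorname{lcp}(a_2,a_1),\\ a_1&\text{otherwise.}\end{cases}$$
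Distinct members of $H_i$ are incomparable, so $m$ is a majority operation on $H_i$.

**Lemma 14.** *For $i\ne j$, the set of comparable pairs in $H_i\times H_j$ is closed under $m$.*

*Proof.* Let $(a_t,b_t)$ be comparable for $t=1,2,3$, and let $c_t$ be the longer of the two sequences. Put $\iota=2$ if $\operatorname{lcp}(c_2,c_3)>\operatorname{lcp}(c_2,c_1)$, and $\iota=1$ otherwise. Since $a_t$ is the prefix of $c_t$ that ends in $i$,
$$\operatorname{lcp}(a_2,a_t)=\min\{\operatorname{lcp}(c_2,c_t),\,|a_2|\}.$$
If $\iota=1$, this gives $m(a_1,a_2,a_3)=a_1$. If $\iota=2$, then either the strict inequality survives the truncation at $|a_2|$, or $a_1=a_2$. In all cases $m(a_1,a_2,a_3)=a_\iota$. By symmetry, $m(b_1,b_2,b_3)=b_\iota$. ∎

### 4.2 Proof of Theorem 2

We nest the gadget in such a way that the domain sizes of the levels add up rather than multiply.

**The network.** The network $\mathcal N_s$ has variable set $[r]^s$, a domain $D_v$ for each variable $v$, and a relation $R_{vw}$ for each pair of distinct variables. As a formal starting point, $\mathcal N_0$ has one variable with an empty domain.

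In $\mathcal N_s$, the variables $iv$ with $v\in[r]^{s-1}$ form *copy $i$* of $\mathcal N_{s-1}$. The domain of $iv$ is the disjoint union of $H_i$ and $D_v$. We call the members of $D_v$ *inner values*. For $i\ne j$, let $H_{ij}$ consist of the members of $H_i$ that are comparable with some member of $H_j$.

- Within a copy, $R_{iv,iw}=R_{vw}\cup\{(a,a):a\in H_i\}$.
- For $i\ne j$, the relation $R_{iv,jw}$ consists of the comparable pairs in $H_i\times H_j$, together with $H_{ij}\times D_w$, $D_v\times H_{ji}$ and $D_v\times D_w$.

All domains have size $s|H_1|$, so we may identify them with one set $D$.

**Unsatisfiability.** In a solution, each copy would use only inner values or only a single sequence. The first is impossible by induction. So we would obtain pairwise comparable sequences from all of $H_1,\dots,H_r$, which is also impossible.

**The operations.** Define $f_{iv}$ by the number of inner values among its three arguments.

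- With none, apply $m$. With three, apply $f_v$.
- With two, return the first inner value.
- With one, return the common sequence if the other two arguments are equal, and the inner value otherwise.

This is a majority operation. For three pairs in $R_{iv,iw}$, the same case applies in both coordinates. The result is a pair of equal sequences, or one of the three given pairs, or a member of $R_{vw}$ by induction.

Now take three pairs in $R_{iv,jw}$ with $i\neq j$, and let $(\alpha,\beta)$ be the result. Replace all their inner entries by sequences so that the three pairs become comparable. This is possible by the definition of $H_{ij}$ and $H_{ji}$. By Lemma 14, applying $m$ gives a comparable pair $(\alpha',\beta')$.

If $\alpha$ is a sequence, then $\alpha=\alpha'$, because either no first entry was replaced or two first entries equal $\alpha$. Likewise, if $\beta$ is a sequence, then $\beta=\beta'$. In every case $(\alpha,\beta)\in R_{iv,jw}$.

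**Duplicator's strategy.** We show by induction that she can answer $s(r-2)$ questions without violating a constraint on the assigned variables. For $s=0$ there is nothing to show.

Let $i_1,\dots,i_{r-2}$ be the first $r-2$ distinct copies that Spoiler visits. In copy $i_t$ she always answers with the sequence $(i_1,\dots,i_t)$. These sequences are pairwise comparable. As they have length at most $r-2$, the sequence for copy $i$ lies in $H_{ij}$ for every $j\ne i$.

Any other copy receives at most $(s-1)(r-2)$ questions. There she answers with inner values, following her strategy for $\mathcal N_{s-1}$. No constraint is violated.

**Depth.** Walk down a refutation, starting at $\emptyset$. At a line inferred with the variable $x$, ask Duplicator for $x$ and move to the premise for her answer. Every line visited is contained in the set of her answers. So no axiom is reached within $s(r-2)$ steps. ∎

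The use of a different operation for each variable is not essential. Take the disjoint union of all the domains, and extend the operations $f_v$ to a majority operation on it. This gives a template with a single majority polymorphism and domain size $nd$, so the lower bound in terms of $n+d$ is unchanged.

## 5 Conclusion

For every fixed $k$, the networks closed under $k$-ary near-unanimity operations can be solved in NC with the domain as part of the input. Ordinary parallel $k$-consistency decides them: for constraints of arity at most $k$, its depth is $O(\log n\log d)$ instead of $\Theta(n^{k-1}d^{k-1})$.

A factor of order $(\log\log d)^2$ separates our two bounds. The constant $c_k$ is very large, and we have not tried to optimize it. We also do not know whether the upper bound extends to weaker identities, such as a chain of Jónsson operations of fixed length. Lemmas 4 and 8 rely on near-unanimity, so such an extension would need another way to keep positions and conflict sets small.

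## A Appendix

### A.1 Proof of Lemma 5

If a subset of $p$ has a derivation, then so does $p$, with the same depth. Either both are axioms, or the last inference can conclude $p$ instead. Since $|p|\le k-1$, this respects the bound on the width. We use induction on $r=\operatorname{rk}(p)$.

If $r=0$, there is a constraint $(S,R)$ such that the restriction $u$ of $p$ to $S\cap\operatorname{Dom}(p)$ has no extension in $R$. All extensions of $u$ to $S$ are axioms. Eliminating the variables of $S\setminus\operatorname{Dom}(u)$ one at a time derives $u$ in depth at most $|S|\le k$. The inferred lines have size at most $|S|-1\le k-1$.

If $r>0$, let $x$ be an optimal move of Spoiler. Then $x\notin\operatorname{Dom}(p)$. By Lemma 4(b), for each $a\in D$ there is a subset $u_a\subseteq p\cup\{x\mapsto a\}$ of size at most $k-1$ and rank at most $r-1$. It contains $x\mapsto a$, since otherwise (R1) would give $\operatorname{rk}(p)\le r-1$. By induction each $u_a$ has a derivation of depth at most $r-1+k$, and one further inference yields $p$. ∎

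### A.2 Proof of Corollary 3

**Part 1.** Let $G_r$ be the set of positions of size at most $k-1$ and rank greater than $r$. The set $G_0$ can be read off the constraint lists in NC. By Lemma 4(b), $u\in G_{r+1}$ exactly if $u\in G_r$ and every variable $x$ has a value $a$ such that all subsets of $u\cup\{x\mapsto a\}$ of size at most $k-1$ lie in $G_r$.

One update takes constant time on a CRCW PRAM with $(nd)^{O(k)}$ processors. By (3), after $O(\log n\log d)$ updates the set consists of exactly the small assignments that extend to a solution. The network is satisfiable if and only if $\emptyset$ is among them.

**Part 2.** Form the hypergraph on $X\times D$ whose edges are the positions of size at most $k-1$ and finite rank. Part 1 computes it. By Lemma 4(b) and (R3), a position contains no edge exactly if it extends to a solution. So the maximal independent sets are the solutions.

Harris [8, Theorem 1.2] proved that, for every fixed bound on the edge size, a maximal independent set of a hypergraph can be found deterministically in polylogarithmic time with polynomially many processors. We apply this algorithm.

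**Part 3.** Given $\mathsf B$ with universe $B$, we use the standard indicator network, as in [5]. Its variable set is $B^k$ and its domain is $B$. For each relation $R$ of $\mathsf B$ and each choice of $k$ tuples of $R$, written as rows, a constraint requires the columns to be mapped to a tuple of $R$. Unary constraints send each near-unanimous $k$-tuple to its majority value. This network has polynomial size, and its solutions are the $k$-ary near-unanimity polymorphisms of $\mathsf B$.

If such a polymorphism exists, the network is satisfiable and closed under it, so Part 2 finds a solution. We therefore run Part 2 within its time bound and check its output. If the check fails, $\mathsf B$ has no such polymorphism. ∎
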